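# A Short Proof of Rank Decrease under Bootstrapping

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar et al. (2021) explain implicit under-parameterization in deep reinforcement learning with a theorem on bootstrapped kernel regression. It says that, along a sequence of fitting iterations, singular-value ratios of the reward-to-value map decrease and its effective rank does not increase. We give a short proof that uses compactness once and the triangle inequality twice. The theorem is false as printed, so we prove a corrected statement and show, by examples within the same model, that each correction is necessary. Our monotonicity conclusion is stronger than the original: the ratio at a selected iteration exceeds the ratio at every later iteration, with no error term. We also give a brief proof of the companion theorem on deep linear networks, without its closeness hypothesis.

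## 1 Introduction

Value networks trained on bootstrapped targets often learn features of low effective rank. Kumar et al. (2021), henceforth KAGL, documented this and analyzed it in a kernel model. Their main theorem (Theorem 4.1, strengthened as Theorem C.1) concerns the matrices $M_k=I+S+\dots+S^{k-1}$ for a normal matrix $S$.

Their proof first treats positive semi-definite (PSD) powers of $S$. It then approximates each eigenvalue angle by a rational multiple of $2\pi$, passes to multiples of a common denominator, and argues that the approximation errors can be ignored. A separate envelope bound handles the remaining iterations. The approximation step has a gap, because an irrational rotation is dense in the circle along every arithmetic progression.

We replace these steps with one observation. At a late iteration when all eigenvalue phases are close to 1, each ratio lies further above its limit than it ever will again. One comparison therefore gives both the decrease along the sequence and the bound between its terms.

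The main contribution of this paper is the resulting proof (Theorem 1 and Appendix A), which uses no result of KAGL. We cannot prove the printed statement verbatim, since Section 3 refutes it. We prove its rank conclusion and its monotonicity conclusion. For the two printed inequalities that can fail, we determine exactly when they can be achieved.

## 2 Preliminaries

**Kernel model.** Let $P$ be the $d\times d$ stochastic matrix of a policy, $R$ the reward vector and $\gamma\in(0,1)$ the discount. Regularized kernel regression maps labels $y$ to $Ay$, where $A=G(cI+G)^{-1}$ with $G\succ0$ and $c>0$. Every symmetric $A$ with $0\prec A\prec I$ arises in this way. The iteration $Q_k=A(R+\gamma PQ_{k-1})$ with $Q_0=0$ gives

$$
Q_k=AM_kR,\qquad M_k=I+S+\dots+S^{k-1},\qquad S=\gamma PA .
$$

**Singular values.** Let $S$ be normal, with eigenvalues $\lambda_i$ and singular values $\sigma_i=|\lambda_i|$. A unitary diagonalization of $S$ also diagonalizes $M_k$, so the singular values of $M_k$ are

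$$
m_i(k)=|1+\lambda_i+\dots+\lambda_i^{k-1}| .
$$

As in the proof in KAGL, these are labelled by the eigenvalues of $S$. We write $r_{ij}(k)=m_i(k)/m_j(k)$.

**Effective rank.** Fix $\delta\in(0,1)$. For a nonzero matrix $M$, $\operatorname{srank}_\delta(M)$ is the least $q$ such that the $q$ largest singular values make up at least a share $1-\delta$ of the sum of all singular values.

**The printed claim.** KAGL assert that there is a strictly increasing sequence $(k_l)$ such that, whenever $\sigma_i<\sigma_j$,

$$
r_{ij}(k_{l'})<r_{ij}(k_l)\le \sigma_i/\sigma_j\qquad(l'>l). \tag{1}
$$

They also assert that $\operatorname{srank}_\delta(M_{k_l})$ is non-increasing, and that all iterations can be used when $S$ is PSD. Their Theorem C.1 adds

$$
r_{ij}(t)<r_{ij}(k_l)+O\big((\sigma_i/\sigma_j)^{k_l}\big)\qquad(t\ge k_l). \tag{2}
$$

We have repaired two slips here. The strict inequality is printed for $l'\ge l$. The sequence is said to start at $0$, but $M_0=0$, so we start it at $M_1=I$.

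## 3 Limits of the Printed Theorem

Three further problems are substantive. Each occurs within the kernel model.

**Does the bound $\sigma_i/\sigma_j$ hold?** Not in general, even for PSD matrices. Take $P=I$, $\gamma=\frac34$ and $A=\operatorname{diag}(\frac23,\frac13)$. Then $S=\operatorname{diag}(\frac12,\frac14)$, and for every $k\ge1$,

$$
r_{21}(k)=\tfrac23\,(1+2^{-k})>\tfrac12=\sigma_2/\sigma_1 .
$$

**Can the decrease always start at the first iterate?** No. Let $P$ permute three states cyclically and let $\gamma=\frac34$. Let $A$ act as $\frac13$ on constants and as $\frac23$ on their orthogonal complement. Then $S$ is normal, with $\lambda_{1,2}=\frac12e^{\pm2\pi\mathrm i/3}$ and $\lambda_3=\frac14$. We have $\sigma_3<\sigma_1$, but

$$
r_{31}(k)\to 2\sqrt7/3>1=r_{31}(1).
$$

Relabelling the singular values of $M_k$ by size does not rescue the claim. For large $k$ the second and third largest are equal, so their ratio is constant although $\sigma_3<\sigma_2$.

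**Can eigenvalues on the unit circle be allowed?** No. At the end of their Appendix C, KAGL take all eigenvalues of $S$ to lie inside the unit disc. This is true for doubly stochastic $P$, but it is not automatic. Our Appendix C constructs a normal $S=\gamma PA$ with eigenvalues $0$ and $-1$. The corresponding ratio equals $1$ whenever it is defined, so it cannot decrease. We exclude only the unit circle itself, which for given $P$ and $A$ rules out at most $d$ values of $\gamma$.

## 4 Theoretical Analysis of Rank Decrease

### 4.1 Analysis via Kernel Regression

> **Theorem 1.** Let $S$ be normal with no eigenvalue of modulus $1$. There are iterations $1=k_1<k_2<\cdots$ such that the following hold simultaneously for all $i,j$ with $\sigma_i<\sigma_j$.
>
> **(a)** $r_{ij}(t)<r_{ij}(k_l)$ for every $l\ge2$ and every $t>k_l$.
>
> **(b)** $\operatorname{srank}_\delta(M_{k_{l'}})\le\operatorname{srank}_\delta(M_{k_l})$ for all $l'\ge l\ge1$.
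>
> **(c)** The limit $L_{ij}=\lim_k r_{ij}(k)$ exists. If $L_{ij}<1$, then $r_{ij}(k_2)<r_{ij}(k_1)$. If $L_{ij}<\sigma_i/\sigma_j$, then $r_{ij}(k_l)<\sigma_i/\sigma_j$ for all $l\ge2$.
>
> **(d)** If $S$ is PSD, with the eigenvalue $1$ now allowed, then (a) and (b) hold for $k_l=l$ and all $l\ge1$.

For $l\ge 2$, part (a) contains both the strict inequality in (1) and the bound (2), and it removes the error term from (2).

The conditions in (c) are necessary for any choice of sequence, because every term of a strictly decreasing sequence exceeds its limit. The bound $\sigma_i/\sigma_j$ never holds at the first iterate, where the ratio is $1$. So for each pair, our sequence satisfies every inequality in (1) that any sequence with strictly decreasing ratios could satisfy.

**Proof strategy.** Suppose $\sigma_j<1$ and choose a large $n$ at which every $\lambda_j^n$ is nearly a nonnegative real. Then $r_{ij}(n)$ exceeds its limit by a relative amount of about $\sigma_j^n$. At any later time the relative excess is at most about $\sigma_j^{n+1}$, whatever the phases are. The complete proof is in Appendix A.

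**Where the printed bound does hold.** If $S$ is positive definite, the singular-value ratios of $SM_k=S+\dots+S^k$ are $(\sigma_i/\sigma_j)\,r_{ij}(k)$. By (d), all of (1) is true at every iteration for this shifted matrix.

### 4.2 Analysis with Deep Linear Networks

KAGL also study $Q(x)=W_NW_\phi x$, where $W_N$ is a row vector and $W_\phi=W_{N-1}\cdots W_1$. They model fitting iteration $k$ as minimizing

$$
\|Q-y_k\|^2+\beta_k\operatorname{srank}_\delta(W_\phi),\qquad \beta_k>0. \tag{3}
$$

Their argument relies on two premises, which we keep. The target $y_k$ is representable by the network, and weights that represent it exactly are feasible in (3).

Their Theorem 4.2 says that a target sufficiently close to $Q_{k-1}$ can be represented with no increase in effective rank, and deduces a rank bound for the next iterate. We state that bound with the squared error, which is what comparison in (3) yields. The square is missing in the printed version.

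> **Theorem 2.** Suppose $Q_{k-1}\ne0$. Every representable target $y_k$ has a representation whose feature matrix has the same singular values as $W_\phi(k-1)$. Hence, under the premises above,
> $$\operatorname{srank}_\delta W_\phi(k)\le\operatorname{srank}_\delta W_\phi(k-1)-\|Q_k-y_k\|^2/\beta_k .$$

If $Q_{k-1}=0$, the hypothesis of KAGL that $|y_k-Q_{k-1}|$ is small relative to $|Q_{k-1}|$ forces $y_k=0$, and the old weights suffice.

**Proof strategy.** We rotate the first layer and rescale the last. This replaces the perturbation analysis of singular values in KAGL. The proof is in Appendix B.

## 5 Related Work

The model and the statements are due to KAGL, who built on the self-distillation analysis of Mobahi et al. (2020). Three ideas in our proofs also come from KAGL: choosing iterations with nearly trivial phases, comparing growth factors in the PSD case, and comparing with an exact fit in (3). The simultaneous return of finitely many phases is a classical consequence of Dirichlet's pigeonhole argument. It is a standard tool for studying signs of linear recurrences (Ouaknine and Worrell, 2014), and we reprove it below. What we add is the comparison with all later iterations, the counterexamples, and the rotation argument. We know of no other proof or correction of the KAGL theorems.

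Later studies of feature rank include Lyle et al. (2022) and Gulcehre et al. (2022). The latter find empirically that bootstrapping alone does not explain rank collapse. Dubail et al. (2025) show that the successor measure $(I-\gamma P)^{-1}$ is not approximately low-rank, and that low-rank structure can appear after shifting it by powers of $P$.

## 6 Discussion

The decrease of the singular-value ratios follows from a first-order comparison of geometric terms. The rank conclusion for general normal $S$ is much softer. Effective rank takes finitely many values, so along any sequence on which it is non-increasing it is eventually constant.

Neither conclusion implies an unbounded collapse. If the spectral radius $\rho$ of $S$ is below $1$, the condition number of $M_k$ converges to a limit of at most $(1+\rho)/(1-\rho)$. Our counterexamples concern only the theorem and do not bear on the experiments of KAGL.

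# Appendices

## A Proofs for Section 4.1

### A.1 Proof of Theorem 1

**Returning phases.** Write $\lambda_j=\sigma_ju_j$ with $|u_j|=1$. By compactness, $(u_1^n,\dots,u_d^n)$ converges along some sequence $n_1<n_2<\cdots$. The differences $n=n_{2\nu}-n_\nu$ tend to infinity and satisfy $|u_j^n-1|=|u_j^{n_{2\nu}}-u_j^{n_\nu}|\to0$. So there is an infinite set $\mathcal N$ along which $u_j^n\to1$ for every $j$.

**The comparison.** Let $\sigma_i<\sigma_j<1$. Summing the geometric series gives

$$
r_{ij}(k)=L_{ij}\,\frac{|1-\lambda_i^k|}{|1-\lambda_j^k|},\qquad L_{ij}=\frac{|1-\lambda_j|}{|1-\lambda_i|}>0 .
$$

Let $n\to\infty$ in $\mathcal N$ and put $b=\sigma_j^n$. Then $b\to0$, $\sigma_i^n=o(b)$ and $\lambda_j^n=b+o(b)$. By the triangle inequality,

$$
\frac{r_{ij}(n)}{L_{ij}}\ge\frac{1-\sigma_i^n}{1-b+o(b)}=1+b+o(b),
$$

$$
\sup_{t>n}\frac{r_{ij}(t)}{L_{ij}}\le\frac{1+\sigma_i^n}{1-\sigma_jb}=1+\sigma_jb+o(b).
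$$

Since $\sigma_j<1$, every large $n\in\mathcal N$ satisfies

$$
r_{ij}(t)<r_{ij}(n)\quad\text{for all }t>n. \tag{4}
$$

If instead $\sigma_j>1$, then $r_{ij}(k+1)/r_{ij}(k)\to\max(1,\sigma_i)/\sigma_j<1$. In that case $L_{ij}=0$ and (4) holds for every large $n$.

**Parts (a)–(c).** Effective rank takes finitely many values, so $\operatorname{srank}_\delta(M_n)$ is constant on an infinite subset of $\mathcal N$. List this subset as $k_2<k_3<\cdots$, starting late enough that (4) holds for all pairs. This gives (a). Since $r_{ij}(k)\to L_{ij}$ and $r_{ij}(1)=1$, a late enough start also gives (c). Finally, $M_1=I$ has the largest possible effective rank, because the top $q$ singular values of any $d\times d$ matrix have share at least $q/d$. This gives (b).

**Part (d).** For PSD $S$, the growth factor

$$
\frac{m_i(k+1)}{m_i(k)}=1+\frac1{\sigma_i^{-1}+\dots+\sigma_i^{-k}}
$$

(equal to $1$ when $\sigma_i=0$) is strictly increasing in $\sigma_i$. Hence $r_{ij}(k+1)<r_{ij}(k)$. The numbers $m_i(k)$ are ordered like the $\sigma_i$, so each of the top $q$ grows by at least as large a factor as each of the others. Their share cannot fall, and the effective rank cannot rise. ∎

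### A.2 Two Supplements

KAGL also discuss the effective rank between selected iterations and the case of non-normal $S$. Neither supplement is needed for Theorem 1.

**Effective rank between selected iterations.** If $k_2$ is taken large enough, then

$$
\operatorname{srank}_\delta(M_t)\le\operatorname{srank}_\delta(M_{k_l})+1\qquad(l\ge2,\ t\ge k_l).
$$

To see this, let $\rho=\max_i\sigma_i$. The vector $(m_i(k))_i/\max(1,\rho)^k$ has a nonzero limit, so the share of the top $q$ singular values converges to some $p_q$. Let $s$ be the least index with $p_s\ge1-\delta$. If $p_s>1-\delta$, the effective rank is eventually $s$, and the term $+1$ is unnecessary. Otherwise $p_s=1-\delta<1$, so $p_{s+1}>1-\delta$ and the effective rank eventually lies in $\{s,s+1\}$.

**Non-normal matrices.** By triangularization, the $m_i(k)$ are the moduli of the eigenvalues of $M_k$ for every $S$. Parts (a)–(c) therefore hold without normality if singular values are replaced by eigenvalue moduli throughout.

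## B Proof for Section 4.2

Let $w=W_NW_\phi\ne0$ be the row vector at iteration $k-1$, and write $y_k(x)=vx$. Put $\alpha=\|v\|/\|w\|$. The vectors $\alpha w$ and $v$ have the same length, so $\alpha wO=v$ for some orthogonal $O$.

Replace $W_N$ by $\alpha W_N$ and $W_1$ by $W_1O$. The new network represents $y_k$, and its feature matrix $W_\phi O$ has the same singular values as $W_\phi$. Its value in (3) is therefore $\beta_k\operatorname{srank}_\delta W_\phi(k-1)$. The minimizer has no larger value, which is the claimed inequality. ∎

This change preserves the balancedness condition of KAGL, since $W_1W_1^{\top}$ is unchanged. When $v$ is close to $w$, one may take $O$ close to $I$, so the new weights are close to the old ones.

## C A Kernel Model with Eigenvalue $-1$

This appendix supplies the third example of Section 3. It is not used in the proofs above.

**A three-dimensional block.** Let $\tau=1/\sqrt7$ and

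$$
U=\begin{pmatrix}1&0&0\\0&1&-\tau\\0&\tau&1\end{pmatrix},\qquad
C=\begin{pmatrix}7&1&0\\1&4&0\\0&0&7\end{pmatrix},\qquad
D=\operatorname{diag}(\tfrac{13}2,1,1).
$$

The matrix $UC$ has trace $18$, sum of principal $2\times2$ minors $108$, and determinant $216$. Its characteristic polynomial is thus $(z-6)^3$. Put

$$
Z=-\tfrac2{13}D^{1/2}UD^{1/2},\qquad B=D^{-1/2}CD^{-1/2},\qquad T=ZB .
$$

Then $Z$ is normal with eigenvalue $-1$, and $B\succ I$ because $C-D\succ0$. The matrix $T$ is similar to $-\frac2{13}UC$, so its only eigenvalue is $-\frac{12}{13}$. After a common orthogonal change of basis for $Z$, $B$ and $T$, we may assume that $T$ is upper triangular.

**A dominating matrix.** Let $\gamma=0.95$. Let $K$ be upper triangular with diagonal $(0.93,0.94,0.95)$ and

$$
K_{12}=|T_{12}|,\qquad K_{23}=0.01\,w_2,\qquad K_{13}=0.02\,w_1-K_{12}w_2 .
$$

Choose the integer $w_2\ge2$, and then the integer $w_1\ge1$, so large that $K_{ab}\ge|T_{ab}|$ for all $a,b$. With $w_3=1$ we have $Kw=\gamma w$.

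Since $K$ has distinct real eigenvalues, $K=X\Lambda X^{-1}$ with $X$ real and $\Lambda$ real diagonal. For small $\epsilon>0$, the matrix $H=\epsilon XX^\top$ satisfies $0\prec H\prec I$, and $KH=\epsilon X\Lambda X^\top$ is symmetric.

**The Markov chain.** Take states $(a,s,x)$ with $a\in\{1,2,3\}$, $s=\pm1$ and $x\in\{1,\dots,w_a^2\}$. Define $P$ by

$$
\gamma P_{(a,s,x),(b,s',x')}=\frac{K_{ab}+ss'\,T_{ab}}{2w_aw_b}\ge0 .
$$

Each row of $\gamma P$ sums to $(Kw)_a/w_a=\gamma$, so $P$ is stochastic.

Let $f_a$ equal $1/(\sqrt2\,w_a)$ on states with first coordinate $a$ and $0$ elsewhere, and let $g_a=sf_a$. These six vectors are orthonormal. In an orthonormal basis extending $g_1,g_2,g_3,f_1,f_2,f_3$, we have $\gamma P=T\oplus K\oplus0$, with a nonempty last block. In this basis put $A=B^{-1}\oplus H\oplus\frac12I$. Then $0\prec A\prec I$, and

$$
S=\gamma PA=Z\oplus KH\oplus0
$$

is normal with eigenvalues $-1$ and $0$. The corresponding singular values of $M_k$ are $k\bmod2$ and $1$, so their ratio is strictly decreasing along no infinite sequence. ∎
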